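# A Criterion for Total Variation Convergence of Measure-Valued Pólya Urn Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fortini, Petrone and Sariev proved that, if an urn reinforces only the observed color, with i.i.d. weights, then its predictive and empirical distributions converge in total variation. We allow reinforcement of arbitrary colors in a Polish space and determine exactly when this conclusion holds. We assume either that the added mass has a fixed law and is independent of how it is spread over the colors, or that the added masses satisfy a uniform $L\log L$ bound and the normalized mean replacement kernel defines a chain that can survive forever. No irreducibility, continuity or drift condition is imposed. With finite mean reinforcement, the predictive distributions converge almost surely if the chain is almost surely killed or attracted to an equilibrium with respect to which its reinforcements are absolutely continuous. Otherwise they almost surely fail to converge. With independent weights of infinite mean, the probability of convergence is an explicit absorption probability. Joint convergence with the empirical distributions obeys the same criteria, restricted to discrete equilibria. The $L\log L$ bound cannot be weakened.

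**Keywords:** predictive distributions; reinforced processes; urn schemes; reducible kernels; total variation distance

**MSC:** 60G57; 60F15; 60G25; 60J05; 60J80

## 1. Introduction

Let $(X_n)_{n\ge1}$ be observations in a Polish space $\mathbb X$ whose law is specified through their predictive distributions. A basic question about such a construction is whether the predictions settle on a limit $\tilde P$, which then plays the part of the directing measure of an exchangeable model. One may also ask whether the observed frequencies have the same limit.

We study these questions for measure-valued Pólya urn processes (MVPP) [1–3]. By Theorem 1 in [4], an MVPP can be written as
$$\mu_n=\mu_{n-1}+R_n,\qquad n\ge1. \tag{1}$$
Given the past, the color $X_n$ has law $\mu'_{n-1}=\mu_{n-1}/\mu_{n-1}(\mathbb X)$. Given also $X_n=x$, the reinforcement $R_n$ is distributed as a prescribed random finite measure $R_x$. Put $\hat\mu'_n=n^{-1}\sum_{k\le n}\delta_{X_k}$. Theorem 4 of Fortini, Petrone and Sariev [4] gives
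$$d_{TV}(\mu'_n,\tilde P)\xrightarrow{a.s.}0\qquad\text{and}\qquad d_{TV}(\hat\mu'_n,\tilde P)\xrightarrow{a.s.}0 \tag{2}$$
when $R_x=W\delta_x$ and the weight $W\not\equiv0$ has a law that does not depend on $x$.

Other results of this type also rely on a special form of $R_x$. In [5], (2) is obtained for diagonal reinforcement with bounded color-dependent weights, given a gap between the dominant colors and the rest. The first half of (2) is proved in [6] when $R_x$ is a regular conditional distribution of $\mu'_0$. By [7], this accounts for all exchangeable urns with non-random, non-null reinforcement; see also [8]. For irreducible-type urns, [9] proves a.s. weak convergence under a Lyapunov condition. For countably many colors, [10] proves (2) for balanced non-random reinforcement under uniform ergodicity, and conjectures that uniformity is not needed. Reducible urns with finitely many colors are treated in [11,12], in the latter under an $L\log L$ condition.

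Our main result, Theorem 1, is a necessary and sufficient condition for (2), and another for its first half. It holds under either of the assumptions (H1) and (H2) below. Assumption (H1) keeps the arbitrary i.i.d. weights of [4] and replaces $\delta_x$ by any random probability measure independent of the weight. In particular, it holds for every balanced MVPP. Assumption (H2) allows the weight to depend on the color and on the shape of the reinforcement. The theorem contains the total variation results of [4–7,10] just described, and it gives the probability of convergence when the condition fails.

Several of our tools are borrowed. The companion Markov chain comes from [1,2], and its killed version from [9]. We use the Athreya–Karlin embedding [13], a truncation and norming of Seneta–Heyde type (cf. [14]), and the pseudo-trajectory argument of stochastic approximation [15]. The main difficulty is to exclude an escape of mass when no rate of mixing is available. For this we split each reinforcement, in the spirit of Nummelin [16], and control the old families, as in Nerman's work on branching processes [17]. Our splitting does not regenerate the urn. Instead, it dominates the urn by a Poisson system of independent families.

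Section 2 states the criterion and gives examples. Section 3 proves it for finite mean reinforcement. Section 4 treats infinite means and the sharpness of the moment condition.

## 2. Definitions and a Convergence Criterion

We write $\|\cdot\|$ for the total variation norm, so that $\|\beta\|=\beta(\mathbb X)$ for a positive measure $\beta$. Integrals are denoted by $\beta(f)$, and all functions are measurable. A kernel $Q$ acts on measures by $\beta Q$ and on functions by $Qf$. Throughout, $\theta=\|\mu_0\|\in(0,\infty)$, $\nu=\mu'_0$ and $\mathcal F_n=\sigma(X_1,R_1,\dots,X_n,R_n)$.

### 2.1. The Companion Chain

We assume one of the following.

**(H1)** $R_x\overset d=WK_x$, where $W\ge0$ has a law $\eta\ne\delta_0$ not depending on $x$, and $K_x$ is a random probability measure independent of $W$. We put $\bar w=\mathbb E[W]\in(0,\infty]$ and $Q_x=\mathbb E[K_x]$.

**(H2)** There is $W\ge0$ with $\mathbb E[W\log^+W]<\infty$ and $\mathbb P(\|R_x\|>s)\le\mathbb P(W>s)$ for all $x,s$. Moreover, $\bar w=\sup_x\mathbb E\|R_x\|$ is positive, and $Q_x=\mathbb E[R_x]/\bar w$ satisfies $\lim_k\nu Q^k(\mathbb X)>0$.

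The last requirement is automatic if $\mathbb E\|R_x\|$ is constant. The *companion chain* starts from $\nu$, moves according to $Q$, and is killed at $x$ with probability $1-Q_x(\mathbb X)$. A set $B$ is *absorbing* if $Q_x(B)=1$ for all $x\in B$.

Let $D=Q-I$ and $P_t=e^{tD}=\sum_kp_t(k)Q^k$, where $p_t$ is the Poisson law with mean $t$. In operator norm,
$$\|P_tD\|\le\sum_{k\ge0}|p_t(k-1)-p_t(k)|\longrightarrow0,\qquad t\to\infty. \tag{3}$$
The same bound holds with any contraction in place of $Q$.

**Definition 1** (Admissible equilibrium). *The basin of a probability measure $\pi$ is $B(\pi)=\{x:\|\delta_xP_t-\pi\|\to0\}$. We call $\pi$ an equilibrium if $\pi(B(\pi))=1$. An equilibrium is admissible if, for $\pi$-almost every $y$,*
$$R_y\ll\pi\ \text{ a.s.}\quad(\text{when }\bar w<\infty),\qquad\qquad K_y=\pi\ \text{ a.s.}\quad(\text{when }\bar w=\infty).$$

Let $G$ be the union of the basins of all admissible equilibria, and $G_d$ the union over the discrete ones. There may be uncountably many basins, but both sets are Borel. Indeed, the norm limit $\pi_x=\lim_t\delta_xP_t$ exists on a Borel set and is a kernel there. Norm distances, singular parts and atomic parts are measurable functions of the measures involved.

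**Lemma 1.** *(a) Every equilibrium is $Q$-invariant and has an absorbing basin. Distinct equilibria are mutually singular.*

*(b) Let $\bar w<\infty$. Suppose that $\alpha$ is a probability measure with $\alpha Q=\alpha$, and that $R_y\ll\alpha$ a.s. for $\alpha$-a.e. $y$. Then $\alpha(G)=1$. If $\alpha$ is discrete, then $\alpha(G_d)=1$.*

**Proof.** (a) Invariance follows from (3), and singularity from the disjointness of the basins. Let $B=B(\pi)$ and $d(y)=\lim_t\|\delta_yP_t-\pi\|$, a monotone limit. Splitting $\delta_yP_s$ over $B$ and $B^c$ gives $d(y)\le2(1-P_s(y,B))$ for every $s$. If $x\in B$, then $Q_xP_s=\delta_xP_sQ\to\pi$. Hence $Q_x(\mathbb X)=1$ and $Q_x(d)=0$, that is, $Q_x(B)=1$.

(b) The map $g\mapsto d((g\alpha)Q)/d\alpha$ is a positive contraction of $L^1(\alpha)$ that fixes $1$, so it also contracts $L^2(\alpha)$. By von Neumann's decomposition, fixed vectors and coboundaries span a dense subspace of $L^2(\alpha)$, and hence of $L^1(\alpha)$. It follows from (3) that $\beta P_t$ converges in norm for every finite $\beta\ll\alpha$, and mass is preserved. For $\alpha$-a.e. $x$, $Q_x$ is a probability measure with $Q_x\ll\alpha$. Using (3) again, $\delta_xP_t$ converges to a probability measure $\pi_x\ll\alpha$.

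For bounded $f$, the function $h(x)=\pi_x(f)$ satisfies $Qh=h$ $\alpha$-a.e. If $(\xi_k)$ is the chain started from $\alpha$, then
$$\mathbb E[(h(\xi_1)-h(\xi_0))^2]=2\alpha(h^2)-2\alpha(hQh)=0.$$
Letting $f$ range over a countable determining class, we get $\pi_{\xi_k}=\pi_{\xi_0}$ a.s. for all $k$. Thus, for $\alpha$-a.e. $x$, we have $P_t(x,B(\pi_x))=1$ for all $t$, and $\pi_x$ is an equilibrium.

By invariance, for $\pi_x$-a.e. $y$, the measure $R_y$ is a.s. carried by $\{d\pi_x/d\alpha>0\}$. Together with $R_y\ll\alpha$, this gives $R_y\ll\pi_x$. Finally, $\pi_x$ is discrete if $\alpha$ is. □

### 2.2. The Criterion

As $G$ and $G_d$ are absorbing, we can define
$$q=1-\lim_k\nu Q^k(G^c),\qquad q_d=1-\lim_k\nu Q^k(G_d^c).$$
Thus $q$ is the probability that the companion chain is killed or enters $G$, and similarly for $q_d$. Let $\Gamma$ be the event that $\mu'_n$ converges in total variation, and call the limit $\tilde P$. Let $\Gamma_d\subseteq\Gamma$ be the event that also $\|\hat\mu'_n-\tilde P\|\to0$.

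**Theorem 1.** *Let $(\mu_n)_{n\ge0}$ be an MVPP satisfying (H1) or (H2).*

*(i) If $\bar w<\infty$, then*
$$\mathbb P(\Gamma)=\mathbb 1_{\{q=1\}}\qquad\text{and}\qquad\mathbb P(\Gamma_d)=\mathbb 1_{\{q_d=1\}}.$$
*When $q=1$, $\tilde P$ is a.s. a countable mixture of admissible equilibria. When $q_d<1$, almost surely $\hat\mu'_n$ has no limit in total variation.*

*(ii) If (H1) holds and $\bar w=\infty$, then*
$$\mathbb P(\Gamma)=q\qquad\text{and}\qquad\mathbb P(\Gamma_d)=q_d.$$
*Almost surely on $\Gamma$, $\tilde P$ is a single admissible equilibrium.*

*In both cases, (2) holds for some random probability measure $\tilde P$ if and only if $q_d=1$.*

### 2.3. Examples

*Diagonal reinforcement.* If $K_x=\delta_x$ in (H1), every $\delta_x$ is an admissible equilibrium. Hence $q_d=1$, which is Theorem 4 in [4]. When $\bar w=\infty$, the limit is a point mass, in agreement with the Eve property of branching processes [18]. In the model with dominant colors ([4], Theorem 2, taken from [5]), (H2) holds and $G_d$ is the set of dominant colors. From any other color the chain is eventually killed, so again $q_d=1$.

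*Conditional distributions.* Let $K_x$ be a non-random regular conditional distribution of $\nu$ given a sub-$\sigma$-field. For $\nu$-a.e. $x$, we have $K_y=K_x$ for $K_x$-a.e. $y$, so $q=1$. This extends the predictive convergence in [6,7] from constant weights to every $\eta\neq\delta_0$.

*Countably many colors.* Here the equilibria are the stationary laws of the positive recurrent classes. Under (H1) or (H2) with $\bar w<\infty$, they are all admissible. Thus (2) holds if and only if the chain is a.s. killed or enters such a class. In particular, the statement of Conjecture 1.3 in [10] follows.

*The mean kernel alone does not decide.* Let $\mathbb X=\mathbb R$ and $Q_x=\mathcal N(x/2,1)$ in (H1). The only equilibrium is $\mathcal N(0,4/3)$, with basin $\mathbb R$. If $K_x=Q_x$, then $\mathbb P(\Gamma)=1$ when $\bar w<\infty$, and $\mathbb P(\Gamma)=0$ when $\bar w=\infty$. If instead $K_x=\delta_Z$ with $Z\sim Q_x$, then $\mathbb P(\Gamma)=0$ for every $\eta\ne\delta_0$.

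## 3. Asymptotic Properties of MVPP with Finite Mean Reinforcement

### 3.1. Preliminaries

The first lemma does not require $\bar w<\infty$.

**Lemma 2.** *(a) Let $(V_k)$ be adapted to a filtration $(\mathcal G_k)$, with $\mathbb P(|V_k|>s\mid\mathcal G_{k-1})\le\mathbb P(V>s)$ for all $k,s$ and some integrable $V\ge0$. Then $n^{-1}\sum_{k\le n}(V_k-\mathbb E[V_k\mid\mathcal G_{k-1}])\to0$ a.s.*

*(b) Up to a null set, $\Gamma_d=\Gamma\cap\{\tilde P\text{ is discrete}\}$.*

**Proof.** Part (a) is the usual martingale strong law. Truncate $V_k$ at $k$, and use $\sum_k\mathbb P(V>k)<\infty$, $\sum_kk^{-2}\mathbb E[(V\wedge k)^2]<\infty$ and $\mathbb E[V;V>k]\to0$. In particular, for bounded $f$,
$$\hat\mu'_n(f)-\frac1n\sum_{k\le n}\mu'_{k-1}(f)\xrightarrow{a.s.}0. \tag{4}$$

For (b), a norm limit of discrete measures is discrete. Conversely, given $\mathcal F_\ell$, the atoms of $\mu_\ell$ form a fixed countable set. Hence (4) holds simultaneously for the indicators of all atoms of all the $\mu_\ell$. On $\Gamma$, these include the atoms of $\tilde P$, and Scheffé's lemma applies when $\tilde P$ is discrete. □

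For the rest of Section 3, let $\bar w<\infty$. After rescaling all masses, $\bar w=1$.

We embed the urn in continuous time. Starting from $M_0=\mu_0$, colors are drawn at rate $M_t(dx)$, and each draw adds its reinforcement to $M_t$. Since $\mathbb E\|R_x\|\le1$, there is no explosion. The states after the successive draws form $(\mu_n)$. Each added measure, and $\mu_0$ itself, generates draws independently of the others, so we may speak of its descendants.

For $c>0$, put
$$\begin{aligned}m(c)&=\mathbb E[W;W\le c],&\varepsilon(c)&=0&&\text{under (H1)},\\ m(c)&=1,&\varepsilon(c)&=\mathbb E[W;W>c]&&\text{under (H2)}.\end{aligned}$$
In both cases, the kernel $Q^{[c]}_x=\mathbb E[R_x;\|R_x\|\le c]$ satisfies
$$Q_x^{[c]}\le m(c)Q_x,\qquad\|m(c)Q_x-Q_x^{[c]}\|\le\varepsilon(c). \tag{5}$$

Take $a\ge1$ with $m(a)\ge1/2$, and define $c(t)$ by $t=\int_a^{c(t)}ds/(s\,m(s))$. Write
$$m_t=m(c(t)),\qquad u(t)=\int_0^tm_s\,ds,\qquad v(t)=\frac{\mathbb E[(W\wedge c(t))^2]}{c(t)}.$$
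Then $c'(t)=m_tc(t)$ a.e. The substitution $s=c(t)$ gives
$$\int_0^\infty v(t)\,dt\le4\mathbb E[W],\qquad\int_0^\infty c(t)\mathbb P(W>c(t))\,dt\le2\mathbb E[W]. \tag{6}$$
Moreover, $e_a=\int_0^\infty\varepsilon(c(t))\,dt$ is finite and tends to zero as $a\to\infty$, since under (H2) it equals $\mathbb E[W\log^+(W/a)]$.

The *truncated process* $M^a$ is obtained by discarding every reinforcement born at a time $t$ with mass greater than $c(t)$, together with its descendants. Let $\Omega_a$ be the event that nothing is discarded, and put $Y_t=M_t^a/c(t)$. Compensating the jumps gives, for bounded $f$,
$$Y_t(f)=Y_0(f)+\int_0^tY_s\big(Q^{[c(s)]}f-m_sf\big)\,ds+N_t(f), \tag{7}$$
where $N(f)$ is a martingale with $d\langle N(f)\rangle_t\le\|f\|_\infty^2\|Y_t\|v(t)\,dt$.

By (5), $\|Y_t\|$ is a non-negative supermartingale. The same holds if we retain only a part of the urn at some time $T$ and its subsequent descendants. By (6), $N(f)$ is bounded in $L^2$, and
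$$\mathbb P(\Omega_a^c)\le\int_0^\infty\mathbb E\|M^a_t\|\,\mathbb P(W>c(t))\,dt\le\frac{2\theta\,\mathbb E[W]}a.$$
It therefore suffices to prove almost sure statements on each $\Omega_a$. Finally, iterating $\mathbb E[M^a_t]\le\mu_0+\int_0^tm_s\mathbb E[M_s^a]Q\,ds$ gives
$$\mathbb E[Y_t]\le Y_0P_{u(t)}. \tag{8}$$

**Lemma 3.** *(a) If $0\le h\le1$, $Qh=h$ and $\nu(h)>0$, then $\liminf_n\mu'_n(h)>0$ a.s. Moreover, $\lim_t\|Y_t\|\in(0,\infty)$ a.s. on $\Omega_a$.*

*(b) For every bounded $f$, $\mu'_n(Df)\to0$ a.s. Moreover, $\|\mu_n\|/n\to1$ a.s.*

**Proof.** (a) Let $E=\{\liminf_tM_t(h)/c(t)>0\}$. Changing $a$ only shifts $c$ in time, and $c(t)\le c(t+s)\le e^sc(t)$. Hence $E$ does not depend on $a$.

By (5) and (7), $Y_t(h)$ is a non-negative supermartingale bounded in $L^2$, and
$$\mathbb E\big[\lim_tY_t(h)\big]\ge\frac\theta a\,(\nu(h)-e_a).$$
This is positive for large $a$, so $\mathbb P(E)>0$. After any time $s$, the measure $\mu_0$ and the descendants of its new draws form an independent copy of $M$. The conditional probability of $E$ at time $s$ is therefore at least $\mathbb P(E)$, and Lévy's zero–one law gives $\mathbb P(E)=1$.

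The first assertion follows because $\|Y_t\|$ has a finite limit. For the second, take $h=\lim_kQ^k1$, which has $\nu(h)>0$ under either assumption.

(b) Put $y_r=Y_{u^{-1}(r)}$. By (5) and (7), $y_r(g)-\int_0^ry_s(Dg)\,ds$ converges a.s. for every bounded $g$. Hence, as $r\to\infty$ and uniformly in $s\ge0$,
$$y_{r+s}(g)=y_r(g)+\int_0^sy_{r+z}(Dg)\,dz+o(1).$$
Fix $T$ and iterate this identity with $g=Df,D^2f,\dots$. After $j$ steps, the remaining integral is at most $\sup_t\|Y_t\|\,\|Df\|_\infty(2T)^j/j!$. Thus $y_{r+T}(Df)-y_r(P_TDf)\to0$ a.s.

Letting $T\to\infty$ and using (3), we obtain $Y_t(Df)\to0$. By (a), $\mu'_n(Df)\to0$. In particular, $\mathbb E[\|R_n\|\mid\mathcal F_{n-1}]=1+\mu'_{n-1}(D1)\to1$, and Lemma 2(a) completes the proof. □

### 3.2. Necessity of the Criterion

**Proposition 1.** *If $q<1$, then $\mathbb P(\Gamma)=0$. If $q_d<1$, then almost surely $\hat\mu'_n$ has no limit in total variation.*

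**Proof.** We first show that $\tilde P(G)=1$ a.s. on $\Gamma$. Lemma 3(b), applied to a countable determining class, gives $\tilde PQ=\tilde P$.

Fix $\ell$. Let $\varphi_\ell(\beta)$ be the mass of the part of $\beta$ that is singular with respect to $\mu_\ell$. Let $\bar\varphi_\ell(y)$ be the integral of $\varphi_\ell$ against the law of $R_y$. The functional $\varphi_\ell$ is additive and positively homogeneous. Hence Lemmas 2(a) and 3(b) give $\varphi_\ell(\mu'_n)\to\tilde P(\bar\varphi_\ell)$ a.s. on $\Gamma$. Since $\varphi_\ell(\mu'_n)\le\|\mu'_n-\mu'_\ell\|$,
$$\tilde P(\bar\varphi_\ell)\le\|\tilde P-\mu'_\ell\|\longrightarrow0,\qquad\ell\to\infty.$$

Fix an outcome for which these statements hold, and put $\lambda=\sum_\ell2^{-\ell}\mu'_\ell$. Then $\tilde P\ll\lambda$. The mass of the $\lambda$-singular part of $\beta$ is at most $\varphi_\ell(\beta)$ for every $\ell$. So, for $\tilde P$-a.e. $y$, we have $R_y\ll\lambda$ a.s. By invariance, $R_y$ is also a.s. carried by $\{d\tilde P/d\lambda>0\}$, and so $R_y\ll\tilde P$. Lemma 1(b) gives $\tilde P(G)=1$.

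Now let $h(x)=\lim_kQ^k(x,G^c)$. Then $Qh=h$, $h\le\mathbb 1_{G^c}$ and $\nu(h)=1-q$. If $q<1$, Lemma 3(a) gives $\liminf_n\mu'_n(G^c)>0$ a.s. Hence $\mathbb P(\Gamma)=0$.

On the event that $\hat\mu'_n$ has a norm limit $\alpha$, this limit is discrete. It is a.s. invariant by (4) and Lemma 3(b). Invariance forces $R_y$ to be carried by the atoms of $\alpha$ whenever $y$ is such an atom, so $\alpha(G_d)=1$ by Lemma 1(b). If $q_d<1$, however, the preceding argument and (4) give $\liminf_n\hat\mu'_n(G_d^c)>0$ a.s. □

### 3.3. MVPP with a Single Equilibrium

We need a maximal inequality.

**Lemma 4.** *Let $(F_i)$ be the points of a Poisson process of non-negative, non-decreasing, right-continuous functions on $[0,\infty)$. Suppose that $\mathbb E\sum_iF_i(t)<\infty$ for each $t$. Then*
$$\mathbb E\sup_t\Big|\sum_iF_i(t)-\mathbb E\sum_iF_i(t)\Big|^2\le4\,\mathbb E\sum_iF_i(\infty)^2.$$

**Proof.** Assume that the right side is finite. Mark each non-zero $F_i$ independently with a time $\tau_i$ having distribution function $F_i/F_i(\infty)$. The process $\sum_iF_i(\infty)\mathbb 1_{\{\tau_i\le t\}}$ has independent increments and variance at most $\mathbb E\sum_iF_i(\infty)^2$. Its conditional mean given $(F_i)$ is $\sum_iF_i(t)$. Apply the inequalities of Doob and Jensen. □

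**Proposition 2.** *If $\pi$ is an admissible equilibrium and $\mu_0$ is carried by $B(\pi)$, then $\|\mu'_n-\pi\|\to0$ a.s.*

**Proof.** By Lemma 1(a), we may take $\mathbb X=B(\pi)$. Then $Q$ is a probability kernel.

*Step 1: splitting the reinforcement.* The measure $\int\pi(dx)\,\mathbb E[R_x\wedge(\|R_x\|\pi)]$ has the form $r\pi$ with $0\le r\le1$. It is non-zero by admissibility. Choose $\delta>0$ such that $C=\{r\ge\delta\}$ has $\pi(C)>0$, and put $\rho=\pi(\cdot\cap C)$. For a finite measure $\beta$, define
$$\beta^0=\beta\wedge(\|\beta\|\rho),\qquad\beta^1=\beta-\beta^0,$$
and let $\tilde Q_x=\mathbb E[R_x^1]$. Then $\pi-\pi\tilde Q=r\mathbb 1_C\pi\ge\delta\rho$. Applying $\tilde Q^k$ and summing, we obtain
$$\sum_{k\ge0}\rho\tilde Q^k\le\delta^{-1}\pi. \tag{9}$$

We also have
$$\tilde Q^k1\downarrow0\quad\text{pointwise.} \tag{10}$$
Indeed, the limit $g$ satisfies $g=\tilde Qg\le Qg$, so $g\le P_tg\to\pi(g)$. Thus $g\le\pi(g)$ everywhere, with equality $\pi$-a.e. As $\pi\tilde Q\le\pi$, it follows that $\pi(g)=\pi\tilde Q(g)=\pi(g)\|\pi\tilde Q\|$. Since $\|\pi\tilde Q\|<1$, we get $g=0$.

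The splitting is positively homogeneous. Therefore, under either assumption,
$$\mathbb E[R_x^1;\|R_x\|\le c]\le m(c)\tilde Q_x. \tag{11}$$

*Step 2: low levels.* Regard each reinforcement $R$ as two pieces, and record the piece from which each ball is drawn. Give $R^0$ level $0$. Give $R^1$ level $k+1$ if the ball came from a piece of level $k$. The initial measure has level $\infty$, with $\infty+1=\infty$.

Let $\mu_n^{(k)}$ be the sum of the pieces of level $k$. For finite $k$ and bounded $g\ge0$,
$$\limsup_n\frac{\mu_n^{(k)}(g)}{n}\le\rho\tilde Q^k(g)\quad\text{a.s.} \tag{12}$$
For $k=0$, this follows from $\mu_n^{(0)}\le\|\mu_n\|\rho$ and Lemma 3(b). The $n$th increment of $\mu^{(k+1)}(g)$ has conditional mean $\mu_{n-1}^{(k)}(\tilde Qg)/\|\mu_{n-1}\|$, so Lemma 2(a) gives the induction step.

*Step 3: high levels.* We prove that
$$\lim_{J\to\infty}\limsup_n\frac1{\|\mu_n\|}\Big\|\mu_n-\sum_{k=0}^J\mu_n^{(k)}\Big\|=0\quad\text{a.s.} \tag{13}$$

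In continuous time, the level-$0$ measure has a density with respect to $\rho$ that is bounded by $\|M_t\|$. We can therefore generate the draws from level $0$ by thinning. Take a Poisson process of points $(\sigma,x,z)\in\mathbb R_+\times\mathbb X\times\mathbb R_+$ with intensity $d\sigma\,\rho(dx)\,dz$. Attach to every point an independent *family*. It consists of a copy of $R_x$ born at time $\sigma$, and of all reinforcements descending from it through pieces of positive level only. A point and its family are used in the urn if $z$ does not exceed the level-$0$ density at $x$ just before $\sigma$. Together with an independent family for the pieces of level $\infty$, this constructs $M$.

Fix $a$ and $L$. Index by $i$ all points with $z\le Lc(\sigma)$, whether used or not, and truncate their families as in Section 3.1. These families form a Poisson process. On
$$\Omega_{a,L}=\Omega_a\cap\{\sup_t\|Y_t\|\le L\},$$
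they include the families of all used points, and truncation leaves the latter unchanged.

Let $o_k(t)$, $k\ge1$, be the mean of the sum of all level-$k$ pieces in these families at time $t$. Put $o_0(t)=Lc(t)\rho$. By (11), $o_{k+1}(t)\le\int_0^tm_so_k(s)\tilde Q\,ds$. Since $c'(s)=m_sc(s)$, induction gives
$$o_k(t)\le Lc(t)\rho\tilde Q^k. \tag{14}$$

Let $c(t)Z_i(t)$ be the mass at time $t$ of the pieces of positive level in family $i$. Define $Z_i^J(t)$ in the same way using only levels $1,\dots,J$. We claim that
$$\sum_iZ_i(t)-\mathbb E\sum_iZ_i(t)\xrightarrow{a.s.}0,\qquad\text{and likewise for }Z_i^J. \tag{15}$$

By (11), after its birth time $\sigma_i$, each of these processes is a supermartingale. As in (7),
$$Z_i(t)=\zeta_i\mathbb 1_{\{\sigma_i\le t\}}+N_i(t)-A_i(t).$$
Here $\zeta_i=Z_i(\sigma_i)$, the process $A_i$ is continuous and non-decreasing, and $N_i$ is a martingale with $d\langle N_i\rangle_t\le Z_i(t)v(t)\,dt$. Both $A_i$ and $N_i$ vanish up to time $\sigma_i$. By (6), (9) and (14),
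$$\mathbb E\sum_i\zeta_i^2\le L\int_0^\infty v(t)\,dt<\infty,\qquad\mathbb E\sum_iN_i(\infty)^2\le\frac L\delta\int_0^\infty v(t)\,dt<\infty.$$
Since $Z_i\ge0$, we have $A_i(\infty)\le\zeta_i+N_i(\infty)$. Hence $\mathbb E\sum_iA_i(\infty)^2<\infty$ as well.

Consider the families born after time $T$. Apply Lemma 4 to $\zeta_i\mathbb 1_{\{\sigma_i\le t\}}$ and to $A_i$. Apply Doob's inequality to the sum of the $N_i$, which are independent martingales given the points. The three bounds are tails of the finite expectations above, so
$$\lim_{T\to\infty}\mathbb E\sup_t\Big|\sum_{\sigma_i>T}Z_i(t)-\mathbb E\sum_{\sigma_i>T}Z_i(t)\Big|^2=0.$$

For fixed $T$, the process $\sum_{\sigma_i\le T}Z_i(t)$, $t\ge T$, is a non-negative supermartingale. As in (8), its mean is at most $\alpha\big(e^{(u(t)-u(T))(\tilde Q-I)}1\big)$ for a finite measure $\alpha$. By (10), it tends to zero in mean, and hence a.s. This proves (15) for $Z_i$, and the same proof applies to $Z_i^J\le Z_i$. The last argument also shows that the truncated mass of level $\infty$ is a.s. $o(c(t))$.

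Subtracting the two statements in (15) and using (14), we obtain
$$\limsup_t\sum_i\big(Z_i(t)-Z_i^J(t)\big)\le L\sum_{k>J}\|\rho\tilde Q^k\|\quad\text{a.s.}$$
By (9), the right side tends to zero as $J\to\infty$. Since $\lim_t\|Y_t\|>0$ on $\Omega_a$, (13) holds on $\Omega_{a,L}$. Now let $L\to\infty$ and then $a\to\infty$.

*Step 4: set-wise convergence.* By (9), (12) and (13), $\limsup_n\mu'_n(g)\le\delta^{-1}\pi(g)$ a.s. for each bounded $g\ge0$. For bounded $f$, we have $P_Tf-f=D\int_0^TP_sf\,ds$. Lemma 3(b) then gives
$$\limsup_n|\mu'_n(f)-\pi(f)|\le\delta^{-1}\pi\big(|P_Tf-\pi(f)|\big)\quad\text{a.s.}$$
Letting $T\to\infty$, we get $\mu'_n(f)\to\pi(f)$ a.s.

*Step 5: convergence in norm.* Let $R^*$ be the reinforcement produced by a color with law $\pi$. Then $R^*\ll\pi$ a.s. and $\mathbb E[R^*]=\pi$. Choose a norm-dense sequence $(\kappa_j)$ among the probability measures that are absolutely continuous with respect to $\pi$, and fix $\epsilon>0$.

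Put $\psi_j(\beta)=\|\beta\|$ if $\beta\neq0$ and $j$ is the first index with $\big\|\beta/\|\beta\|-\kappa_j\big\|\le\epsilon$. Otherwise put $\psi_j(\beta)=0$. The numbers $b_j=\mathbb E[\psi_j(R^*)]$ sum to one. By Step 4 and Lemma 2(a), $n^{-1}\sum_{k\le n}\psi_j(R_k)\to b_j$ a.s. For every $\beta$,
$$\Big\|\beta-\sum_{j\le J}\psi_j(\beta)\kappa_j\Big\|\le\epsilon\|\beta\|+\|\beta\|-\sum_{j\le J}\psi_j(\beta).$$
Average this inequality over $R_1,\dots,R_n$, and also take its expectation at $R^*$. Comparing both $\mu_n/n$ and $\pi$ with $\sum_{j\le J}b_j\kappa_j$, we obtain
$$\limsup_n\|\mu_n/n-\pi\|\le2\epsilon+2\sum_{j>J}b_j\quad\text{a.s.}$$
Let $J\to\infty$ and then $\epsilon\to0$. □

### 3.4. MVPP with Many Equilibria

**Proof of Theorem 1(i).** By Proposition 1, only sufficiency and the form of the limit remain. Suppose that $q=1$, and fix $a$ and $T$.

By time $T$, the truncated process has received finitely many reinforcements. Those produced by a color in $G$ are carried by the basin of that color, and we group them by basin. The *remainder* consists of $\mu_0$ and the reinforcements produced by colors in $G^c$. We follow each group, and the remainder, together with its descendants after $T$.

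Given the past, each non-null group starts an urn to which Proposition 2 applies. Its truncated mass divided by $c(t)$ converges, being a non-negative supermartingale. On $\Omega_a$, its contribution to $Y_t$ therefore converges in norm to a multiple of an admissible equilibrium.

Let $\Delta_T(t)$, $t\ge T$, be the contribution of the remainder to $\|Y_t\|$. This is also a non-negative supermartingale, and
$$\mathbb E[\Delta_T(T)]\le\frac\theta{c(T)}+\frac1{c(T)}\int_0^Tc'(s)\,\mathbb E[Y_s(G^c)]\,ds.$$
By (8) and $q=1$, the right side tends to zero as $T\to\infty$. By the maximal inequality, $\sup_{t\ge T}\Delta_T(t)\to0$ in probability, and so a.s. along a sequence of times $T$.

Consequently, $Y_t$ is a.s. Cauchy in norm on $\Omega_a$. Its limit is a norm limit of finite positive combinations of admissible equilibria. These are mutually singular, so the limit is a countable combination of them. It is non-zero by Lemma 3(a). Normalizing gives $\mathbb P(\Gamma)=1$ and the stated form of $\tilde P$.

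If $q_d=1$, the same argument with $G_d$ shows that $\tilde P$ is discrete. Lemma 2(b) then gives $\mathbb P(\Gamma_d)=1$. □

## 4. MVPP with Heavy-Tailed Weights

In this section, the masses $W_n=\|R_n\|$ are i.i.d. We write $S_n=\|\mu_n\|$ and $\gamma_n=W_n/S_n$. Since $\prod_{k\le n}(1-\gamma_k)=\theta/S_n\to0$, we have $\sum_n\gamma_n=\infty$ a.s.

### 4.1. Independent Weights with Infinite Mean

The following fact is classical (cf. [19]). We include a short proof.

**Lemma 5.** *If $\mathbb E[W]=\infty$, then a.s. $\gamma_n>1/2$ infinitely often.*

**Proof.** Put $\bar F(s)=\mathbb P(W>s)$ and $g(s)=\mathbb E[W\wedge s]$. Consider the event that $W_n\le S_{n-1}$ eventually. On it, $\sum_n\bar F(S_{n-1})<\infty$ a.s., by the conditional Borel–Cantelli lemma. By concavity, on the same event and for large $n$,
$$\log g(S_n)-\log g(S_{n-1})\le\frac{(W_n\wedge S_{n-1})\bar F(S_{n-1})}{g(S_{n-1})}.$$
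The right side has conditional mean $\bar F(S_{n-1})$, so it is a.s. summable on this event. As $g(S_n)\to\infty$, the event is null. □

**Proof of Theorem 1(ii).** Realize $R_n=W_nK_n$, include $K_n$ in $\mathcal F_n$, and condition throughout on all the weights. Then
$$\mu'_n=(1-\gamma_n)\mu'_{n-1}+\gamma_nK_n,$$
and $\gamma_{n_j}>1/2$ along a fixed infinite sequence $(n_j)$. Also,
$$\mathbb E[\mu'_n]=\nu\prod_{k\le n}\big((1-\gamma_k)I+\gamma_kQ\big).$$
This is the law of the companion chain after a number of steps that is a sum of independent Bernoulli$(\gamma_k)$ variables. That number tends to infinity. Hence, for every absorbing set $B$,
$$\mathbb E[\mu'_n(B)]\longrightarrow\lim_k\nu Q^k(B). \tag{16}$$

*Upper bound.* For a probability measure $\alpha$, let $\Psi(\alpha)=\int\alpha(dy)\,\mathbb E\|K_y-\alpha\|$. This functional is norm-continuous. The bounded variables $V_j=\|K_{n_j}-\mu'_{n_j-1}\|$ have conditional means $\Psi(\mu'_{n_j-1})$ given $\mathcal F_{n_j-1}$. On $\Gamma$,
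$$V_j\le2\|\mu'_{n_j}-\mu'_{n_j-1}\|\to0.$$
Lemma 2(a) gives $\Psi(\tilde P)=0$ a.s. on $\Gamma$. Thus $K_y=\tilde P$ a.s. for $\tilde P$-a.e. $y$. For such $y$, we have $\delta_yP_t=e^{-t}\delta_y+(1-e^{-t})\tilde P$, so $\tilde P$ is an admissible equilibrium. In particular, $\mu'_n(G)\to1$ a.s. on $\Gamma$. Fatou's lemma and (16) give $\mathbb P(\Gamma)\le q$.

*Lower bound.* For admissible $\pi$, put $B^0(\pi)=\{y:K_y=\pi\text{ a.s.}\}$. This is an absorbing subset of $B(\pi)$ with $\pi$-measure one. The union of these sets is the Borel set $G^0=\{x\in G:\mathbb E\|K_x-\pi_x\|=0\}$. From any $x\in G$ the chain a.s. enters $G^0$, because $P_t(x,G^0)\to1$. By (16), $\mathbb P(X_n\in G^0)\to q$.

Define $a_n(\pi)=S_n^{-1}\sum_{k\le n}W_k\mathbb 1_{\{K_k=\pi\}}$. Then $\mu'_n\ge a_n(\pi)\pi$, and
$$a_n(\pi)-a_{n-1}(\pi)=\gamma_n\big(\mathbb 1_{\{K_n=\pi\}}-a_{n-1}(\pi)\big). \tag{17}$$
Since
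$$\mathbb P(K_n=\pi\mid\mathcal F_{n-1})\ge\mu'_{n-1}(B^0(\pi))\ge a_{n-1}(\pi),$$
the sequence $a_n(\pi)$ is a bounded submartingale. By (17) along $(n_j)$, its limit $a_\infty(\pi)$ is $0$ or $1$. If it is $1$, then $\|\mu'_n-\pi\|\to0$.

Apply this, conditionally on $\mathcal F_\ell$, to the finite set of admissible equilibria $\Pi_\ell=\{K_k:k\le\ell,\ X_k\in G^0\}$. At most one of the limits equals $1$, so
$$\mathbb P(\Gamma)\ge\mathbb E\sum_{\pi\in\Pi_\ell}a_\infty(\pi)\ge\mathbb E\sum_{\pi\in\Pi_\ell}a_\ell(\pi)\ge\frac1{S_\ell}\sum_{k\le\ell}W_k\,\mathbb P(X_k\in G^0)\longrightarrow q.$$

Thus $\mathbb P(\Gamma)=q$ for almost every sequence of weights, and hence unconditionally. Restricting both bounds to discrete equilibria and using Lemma 2(b) gives $\mathbb P(\Gamma_d)=q_d$. □

### 4.2. Dependent Weights without the $L\log L$ Condition

The next result shows that, for every integrable law that violates the moment condition in (H2), the criterion can fail.

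**Proposition 3.** *Let $W\ge0$ satisfy $\mathbb E[W]=1$ and $\mathbb E[W\log^+W]=\infty$, and let $\epsilon>0$. There is an MVPP on a countable space with $\|R_x\|\overset d=W$ for all $x$, such that $q_d=1$ for the kernel $Q_x=\mathbb E[R_x]$, but $\mathbb P(\Gamma)<\epsilon$.*

**Proof.** Let $\mathbb X=\{0,1,\dots\}\cup\{\partial\}$, $\mu_0=\delta_0$ and $b>0$. Put $R_\partial=W\delta_\partial$. For an integer $x$, put $R_x=W\delta_{x+1}$ if $W\le be^{2x}$, and $R_x=W\delta_\partial$ otherwise. Then
$$\sum_{x\ge0}Q_x(\{\partial\})\ge\tfrac12\mathbb E[W\log^+(W/b)]=\infty.$$
So the companion chain is absorbed at $\partial$ from every state. Hence $q_d=1$, and $\delta_\partial$ is the only invariant probability measure.

By Lemma 2(a), $\mu_n(f)/n\to\tilde P(Qf)$ a.s. on $\Gamma$ for each bounded $f$. As $S_n/n\to1$, the limit $\tilde P$ is invariant, and so equals $\delta_\partial$. Therefore $\mathbb P(\Gamma)\le\liminf_n\mathbb E[\mu'_n(\{\partial\})]$.

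Given the weights, the mean of $\mu'_n$ is the law at time $n$ of a particle started at $0$. At time $k$, independently with probability $\gamma_k$, the particle makes the move prescribed by the weight $W_k$. Let $J_n$ count these moves up to time $n$. Almost surely $\gamma_n\to0$, so $\sum_{k\le n}\gamma_k\sim\log S_n\sim\log n$, and hence $J_n\sim\log n$. As $W_k/k\to0$, the variable
$$U=\sup_kW_ke^{-2J_{k-1}}$$
is a.s. finite. Its law does not depend on $b$, and the particle reaches $\partial$ only if $U>b$. Thus $\mathbb P(\Gamma)\le\mathbb P(U>b)<\epsilon$ for large $b$. □

## 5. Discussion

Under (H1) or (H2), total variation convergence depends on two things: where the companion chain ends up, and whether the reinforcements there are compatible with the local equilibrium. Diagonal urns with i.i.d. weights meet both requirements automatically, which explains why Theorem 4 in [4] needs no moment condition. For general kernels, finite and infinite means lead to different criteria.

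Theorem 1 does not cover unbalanced urns whose companion chain is killed with probability one, such as those in [9] that converge to a quasi-stationary distribution with a positive killing rate. It also gives no rates of convergence. Extending the criterion to the first setting, and the central limit theorems of [4,5] to the present one, are natural next problems.

## References

1. Bandyopadhyay, A.; Thacker, D. A new approach to Pólya urn schemes and its infinite color generalization. *Ann. Appl. Probab.* **2022**, *32*, 46–79.
2. Mailler, C.; Marckert, J.F. Measure-valued Pólya urn processes. *Electron. J. Probab.* **2017**, *22*, no. 26.
3. Janson, S. Random replacements in Pólya urns with infinitely many colours. *Electron. Commun. Probab.* **2019**, *24*.
4. Fortini, S.; Petrone, S.; Sariev, H. Predictive constructions based on measure-valued Pólya urn processes. *Mathematics* **2021**, *9*, 2845.
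5. Sariev, H.; Fortini, S.; Petrone, S. Infinite-color randomly reinforced urns with dominant colors. *Bernoulli* **2023**, *29*; arXiv:2106.04307.
6. Berti, P.; Dreassi, E.; Leisen, F.; Pratelli, L.; Rigo, P. Kernel based Dirichlet sequences. *Bernoulli* **2023**, *29*.
7. Sariev, H.; Savov, M. Characterization of exchangeable measure-valued Pólya urn sequences. *Electron. J. Probab.* **2024**, *29*; arXiv:2305.10083.
8. Chorbadzhiyska, Y.R.; Sariev, H.; Savov, M. Some developments of exchangeable measure-valued Pólya sequences. 2025, arXiv:2505.01594.
9. Mailler, C.; Villemonais, D. Stochastic approximation on non-compact measure spaces and application to measure-valued Pólya processes. *Ann. Appl. Probab.* **2020**, *30*, 2393–2438.
10. Bandyopadhyay, A.; Janson, S.; Thacker, D. Strong convergence of infinite color balanced urns under uniform ergodicity. *J. Appl. Probab.* **2020**, *57*; numbering as in arXiv:1904.06144.
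11. Gouet, R. Strong convergence of proportions in a multicolor Pólya urn. *J. Appl. Probab.* **1997**, *34*, 426–435.
12. Zhang, L.X. Convergence of randomized urn models with irreducible and reducible replacement policy. 2022, arXiv:2204.04810.
13. Athreya, K.B.; Karlin, S. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Stat.* **1968**, *39*, 1801–1817.
14. Grey, D.R. Asymptotic behaviour of continuous time, continuous state-space branching processes. *J. Appl. Probab.* **1974**, *11*, 669–677.
15. Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*; Springer: Berlin, Germany, 1999; pp. 1–68.
16. Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **1978**, *43*, 309–318.
17. Nerman, O. On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete* **1981**, *57*, 365–395.
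18. Duquesne, T.; Labbé, C. On the Eve property for CSBP. *Electron. J. Probab.* **2014**, *19*, no. 6.
19. Kesten, H. The limit points of a normalized random walk. *Ann. Math. Stat.* **1970**, *41*, 1173–1205.
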